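# Kolmogorov Widths Determine the Overfitting Regime of Kernel Ridge Regression with Monotone Spectra on Spheres of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Overfitting in kernel ridge regression (KRR) is usually classified as benign, tempered or catastrophic by means of the eigenlearning equations, which replace the kernel eigenfunctions by independent Gaussian variables. We prove that this classification is correct for the actual estimator, trained on pure noise with uniform inputs on the sphere $\mathbb S^d$, $d\ge3$. The result covers every ridge and every rotation-invariant kernel whose eigenvalues do not increase with the degree. No decay rate is assumed, and the kernel may change with the sample size. Here "tempered" means that the variance stays bounded away from zero and infinity. The statement is false for $d\le2$.

In this setting the regime is determined by the ridge and the Kolmogorov widths $w_K$. For example, ridgeless regression with a fixed kernel has bounded variance if and only if $w_K(2n)\asymp w_K(n)$. We also locate the onset of catastrophic overfitting for the Gaussian kernel. The proof rests on negative-moment bounds for spherical harmonics evaluated at random points, valid at every fixed aspect ratio other than one.

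## 1 Introduction

### 1.1 Motivation and Background

The eigenlearning framework [22] predicts the test risk of KRR from the kernel spectrum. Kim [12] used it to analyze power-law spectra with a decaying ridge. He expressed the outcome through the effective dimension $d_K$, which Takhanov [23] defined from Kolmogorov widths. This suggests that the geometry of the data, as seen by the kernel, decides the type of overfitting.

Three obstacles to such a statement are left open in [12, Section 7]. The analysis assumes a Gaussian design. It gives only upper bounds when the spectrum is not an exact power law. It also does not reach exponentially small ridges, which are the relevant ones for the Gaussian kernel. We remove all three for monotone spectra on spheres of dimension at least three.

### 1.2 Three Regimes of Overfitting

We use the terminology of [14]. The part of the test error caused by label noise may vanish (**benign**), stay of constant order (**tempered**), or diverge (**catastrophic**). Our question is whether the true regime equals the predicted one. In fixed dimension the features are strongly dependent, and a random sample has both holes and tight clusters, so the answer is not evident.

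### 1.3 Main Contributions

Throughout, the inputs are uniform on $\mathbb S^d$ and the kernel is rotation invariant.

1. **Universality of the regime.** Let $d\ge3$, and let the eigenvalues be nonincreasing in the degree up to a fixed factor. Then the true and predicted regimes agree along every sequence of kernels and ridges (Corollary 4.2). The restriction on $d$ is necessary (Proposition 4.3).
2. **A criterion in terms of widths.** For $d\ge3$ and nonincreasing eigenvalues, each regime is characterized by a ratio of Kolmogorov widths (Theorem 5.1). The exponent $d_K$ alone does not suffice.
3. **The Gaussian kernel.** We find the critical ridge at fixed bandwidth for $d\ge2$, and the critical bandwidth at zero ridge for $d\ge3$ (Corollary 5.3).
4. **Random sampling and interpolation.** For $d\ge2$ we bound negative moments of polynomial Gram matrices on both sides of the interpolation threshold (Theorem 6.1).

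### 1.4 Relation to Prior Work

Within the Gaussian prediction, the regimes were described in [14] and characterized through effective ranks by Zhou et al. [26], building on [2]. The deterministic half of our width criterion is a reformulation in that spirit. Medvedev, Vardi and Srebro [17] treated the Gaussian kernel with varying bandwidth, also at the level of the predicted risk.

For actual kernels in fixed dimension, inconsistency of Sobolev-type interpolation is proved in [21, 5, 10]. The ridgeless upper bounds of Barzilai and Shamir [3] in this setting grow polynomially with $n$. The tempered bounds of [6] assume sub-Gaussian features, and the deterministic equivalents of [19] require concentration properties of the eigenfunctions. We know of no earlier result identifying the true regime in fixed dimension over all monotone spectra.

In sampling theory, the usual stability results use order $m\log m$ random points for $m$ degrees of freedom [7, 4]. The necessary density conditions of Landau [13], carried to the sphere by Marzo [15], place the threshold at $n=m$. Theorem 6.1 reaches that threshold from both sides, in an averaged sense. The expected log-determinant in Lemma A.5 was computed on the circle by Tucci and Whiting [25]. Other borrowed tools are credited where they are used.

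### 1.5 Organization of the Paper

Sections 2 and 3 give the definitions. Section 4 compares the true and predicted regimes, and Section 5 translates the comparison into widths. Section 6 states the random matrix estimate. Sections 7 and 8 list open problems and conclude. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Notation and Basic Setup

Let $\mu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, so that $d$ is the intrinsic dimension. We write $|x-y|$ for geodesic distance. The inputs $x_1,\dots,x_n$ are independent with law $\mu$. The labels are $f(x_i)$ plus independent centered noise of variance $\epsilon^2$.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on the sphere. Its dimension is $m_k\sim2k^d/d!$. Let $\phi_1,\phi_2,\dots$ be orthonormal spherical harmonics, listed by degree.

### 2.2 Mercer Decomposition

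A continuous, rotation-invariant, positive semidefinite kernel $K\neq0$ has the form
$$K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y),\qquad \lambda_i=b_k\ \text{ if }\phi_i\text{ has degree }k,$$
with $\sum_i\lambda_i<\infty$. The sum of $\phi_i(x)^2$ over one degree does not depend on $x$. We assume, for a fixed $B\ge1$, that
$$b_l\le Bb_k\qquad\text{whenever } l\ge k. \tag{2.1}$$
The spectrum is **monotone** if $B=1$.

### 2.3 Kernel Ridge Regression

For $\delta\ge0$ the estimator is $\hat f(x)=\mathbf k_x(\mathbf K+\delta I)^{-1}\mathbf y$. If $\delta=0$, we require more than $n$ positive eigenvalues, which makes $\mathbf K$ almost surely invertible. The noise contributes $\epsilon^2V$ to the squared $L_2$ error, where
$$V=\int\big\|(\mathbf K+\delta I)^{-1}\mathbf k_x^\top\big\|^2\,d\mu(x). \tag{2.2}$$
The random variable $V$ depends only on the inputs.

### 2.4 The Eigenlearning Framework

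Define $\kappa>0$, the learnabilities $\mathcal L_i$ and the coefficient $\mathcal E_0$ by
$$n=\sum_i\mathcal L_i+\frac\delta\kappa,\qquad \mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad \mathcal E_0=\frac{n}{n-\sum_i\mathcal L_i^2}. \tag{2.3}$$
The prediction of [22] is $\mathbb EV\approx\mathcal E_0-1$. We use (2.3) only as a definition.

### 2.5 Kolmogorov Widths and Effective Dimension

Let $w_K(j)$ be the Kolmogorov $j$-width of $\{K(x,\cdot):x\in\mathbb S^d\}$ in the reproducing kernel Hilbert space $\mathcal H_K$. Following [23], put $d_K=\limsup_j\log j/\log(1/w_K(j))$. For a monotone spectrum,
$$w_K(m_k)^2=\sum_{i>m_k}\lambda_i. \tag{2.4}$$
The lower bound is Ismagilov's inequality [11], and the upper bound follows by projecting onto $\mathcal P_k$.

## 3 Overfitting Regimes: Benign, Tempered, Catastrophic

Consider any sequence of sample sizes $n\to\infty$, with kernels $K=K_n$ and ridges $\delta=\delta_n$ as above, and with $d$ and $B$ fixed. The overfitting is

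- **benign** if $\mathbb EV\to0$;
- **tempered** if $0<\liminf\mathbb EV\le\limsup\mathbb EV<\infty$;
- **catastrophic** if $\mathbb EV\to\infty$.

The **predicted** regime is defined in the same way, with $\mathcal E_0-1$ in place of $\mathbb EV$. We do not require a limit in the tempered case, since for general spectra even $\mathcal E_0$ may oscillate.

## 4 Asymptotic Analysis for General Spectra

**Theorem 4.1 (True and predicted variance).** Let $d\ge2$ and assume (2.1).

(a) For every $n$, $\ \mathbb EV\ge\frac19(1-1/\mathcal E_0)$.

(b) Let $M\ge1$. Suppose that $d\ge3$ and $\mathcal E_0\le M$, or that $d=2$ and $n\kappa\le M\delta$. Then
$$\mathbb EV\le C(\mathcal E_0-1)^{1/7}\qquad\text{for }n\ge n_0,$$
where $C$ and $n_0$ depend only on $d$, $B$ and $M$.

(c) Along any sequence with $n\to\infty$ and $\mathcal E_0\to\infty$, we have $V\to\infty$ in probability.

*Proof idea.* A bound on $\mathcal E_0$ has two consequences for some $\eta>0$. The eigenvalues beyond index $(1-\eta)n$ are $O(\kappa)$. Also, the ridge plus the sum of the eigenvalues beyond $(1+\eta)n$ is at least of order $n\kappa$. The first fact reduces the low degrees to polynomial least squares. The second bounds the kernel matrix below by a mixture of polynomial interpolation matrices. Theorem 6.1 controls both. The proof is in Appendix C.

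Applying the three parts along subsequences gives our main conclusion.

**Corollary 4.2 (Universality of the regime).** Let $d\ge3$ and assume (2.1). The overfitting is benign, tempered or catastrophic if and only if it is predicted to be so. Moreover, $\limsup\mathbb EV<\infty$ if and only if $\limsup\mathcal E_0<\infty$.

**Proposition 4.3 (Sharpness in the dimension).** For $d\in\{1,2\}$ there are monotone spectra with $\mathcal E_0\to2$ and $\mathbb EV=\infty$.

*Proof.* Take $\delta=0$ and $b_k=\mathbf 1_{k\le N}$ with $m_N/n\to2$. Then $\mathcal E_0=m_N/(m_N-n)\to2$. The interpolant $\ell$ of the labels $(1,0,\dots,0)$ lies in $\mathcal P_N$. Bernstein's inequality gives
$$V\ge\|\ell\|_2^2\ge\|\ell\|_\infty^2/m_N\ge m_N^{-1}N^{-2}|x_1-x_2|^{-2}.$$
The right side has infinite mean for $d\le2$. ∎

**Proposition 4.4 (Non-zero targets).** Let $d\ge2$, assume (2.1), and let $\mathcal E_0\le M$ and $\zeta>0$. For $f\in\mathcal H_K$ and $n\ge n_0$,
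$$\epsilon^2\,\mathbb EV\le\mathbb E\|\hat f-f\|_2^2\le\epsilon^2\,\mathbb EV+Cn^\zeta\kappa\|f\|_{\mathcal H_K}^2,$$
where $C$ and $n_0$ depend only on $d,B,M,\zeta$.

The proof is in Appendix C.

### Discussion

Suppose $b_k\asymp(1+k)^{-d\alpha}$ with $\alpha>1$, as for the Laplace kernel [8]. For small $\kappa$, the sums of $\mathcal L_i$, of $\mathcal L_i^2$ and of $\mathcal L_i(1-\mathcal L_i)$ all have order $\kappa^{-1/\alpha}$. For $\delta\le1$ it follows that $\mathcal E_0$ is bounded, $\kappa\asymp\max(n^{-\alpha},\delta/n)$, and $\mathcal E_0-1\asymp\kappa^{-1/\alpha}/n$.

So for $d\ge3$ the ridge $\delta=n^{-a}$, $a>0$, is benign when $a<\alpha-1$ and tempered otherwise. This is the phase diagram of [12], now without the Gaussian design.

## 5 Interpretation via Widths and Effective Dimension

For $0<\theta<1$, put
$$\mathcal R_n(\theta)=\frac{\delta+w_K(\lceil n/\theta\rceil)^2}{\delta+w_K(\lfloor\theta n\rfloor)^2}\in[0,1].$$

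**Theorem 5.1 (Width criterion).** Let $d\ge3$, and consider any sequence of ridges and of kernels with monotone spectra.

(a) The overfitting is benign if and only if $\mathcal R_n(\theta)\to1$ for every $\theta$.

(b) $\limsup\mathbb EV<\infty$ if and only if $\liminf\mathcal R_n(\theta)>0$ for some $\theta$.

(c) The overfitting is catastrophic if and only if $\mathcal R_n(\theta)\to0$ for every $\theta$.

*Proof idea.* The same equivalences hold for $\mathcal E_0$ by elementary estimates on (2.3). Corollary 4.2 transfers them to $\mathbb EV$. Appendix D contains this proof and those of the two corollaries below.

**Corollary 5.2 (Ridgeless regression).** Let $d\ge3$ and $\delta=0$, and fix a kernel with positive monotone spectrum. As $n\to\infty$ through all integers,

- $\mathbb EV\to0$ if and only if $w_K(2n)/w_K(n)\to1$;
- $\limsup\mathbb EV<\infty$ if and only if $\liminf w_K(2n)/w_K(n)>0$;
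- $\mathbb EV\to\infty$ if and only if $w_K(\lceil cn\rceil)/w_K(n)\to0$ for every $c>1$.

In particular, $d_K=0$ forces unbounded variance, and benign overfitting forces $d_K=\infty$.

A finite positive $d_K$ does not guarantee tempered overfitting. Take $b_0=b_1=1$, and $b_k=(j!)^{-d\alpha}$ for $(j-1)!<k\le j!$. This spectrum is majorized by a power law and has $d_K=2/(\alpha-1)$. By (2.4), the widths drop by an unbounded factor between degrees $j!/2$ and $j!$, so the variance is unbounded.

**Corollary 5.3 (Gaussian kernel).** Let $K(x,y)=\exp(-\|x-y\|^2/\tau^2)$, with the Euclidean norm.

(a) Let $d\ge2$, fix $\tau$, and take $\delta=\exp(-an^{1/d}\log n)$ with $a>0$. The overfitting is tempered for $a<a_d$ and catastrophic for $a\ge a_d$, where
$$a_d=\frac1d\left(\frac{d!}{2}\right)^{1/d}.$$

(b) Let $d\ge3$, $\delta=0$ and $\tau=\tau_n$. The overfitting is benign if $\tau n^{1/d}\to0$, tempered if $\tau n^{1/d}\asymp1$, and catastrophic if $\tau n^{1/d}\to\infty$.

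The threshold in (a) does not depend on the bandwidth. Part (b) confirms, for the true variance, the critical scale found in [17] for the predicted risk. Its benign case says nothing about the bias.

## 6 Bounds for Random Polynomial Matrices

Let $\Phi_N=(\phi_j(x_i))_{i\le n,\,j\le m_N}$, and put
$$G_N=\frac1n\Phi_N^\top\Phi_N,\qquad\Gamma_N=\frac1{m_N}\Phi_N\Phi_N^\top.$$

**Theorem 6.1 (Negative moments).** Let $d\ge2$ and $\eta,q>0$. There are $C$ and $n_0$, depending only on $d,\eta,q$, such that for $n\ge n_0$:

(a) if $m_N\le(1-\eta)n$, then $\mathbb E\operatorname{tr}G_N^{-q}\le Cn$;

(b) if $m_N\ge(1+\eta)n$ and $q<d/2$, then $\mathbb E\operatorname{tr}\Gamma_N^{-q}\le Cn$.

*Proof idea.* We begin on the torus. A determinant of characters has integer coefficients, so its logarithm has nonnegative mean, and only a small fraction of the singular values can be very small.

We remove these exceptions by multiplying polynomials. In case (a), one polynomial that nearly vanishes on the sample would generate too many others. In case (b), the exceptional points are eliminated by a product of factors of low degree.

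We then apply the torus estimate to small patches of the sphere. This shows that the expected fraction of singular values below $e^{-t}$ decays exponentially in $t$. See Appendices A and B.

### Limitations of the results

Theorem 4.1 identifies the regime, but not the limiting value of $\mathbb EV$. Its constant is not explicit in $M$, and we do not expect the exponent $1/7$ to be sharp. The uniform distribution and condition (2.1) are both used in the proof.

## 7 Open Problems and Future Directions

### 7.1 Rate of Divergence

For $d\ge3$, is $\mathbb EV$ bounded by a power of $\mathcal E_0$, or even by a multiple of it, once $n$ is large in terms of $\mathcal E_0$? This calls for the dependence on $\eta$ in Theorem 6.1.

### 7.2 Other Distributions and Spectra

For a non-uniform density, different regions reach the interpolation threshold at different sample sizes, so a local criterion is probably needed. We also do not know whether (2.1) can be dropped.

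## 8 Conclusion

For uniform inputs on spheres of dimension at least three and rotation-invariant kernels with monotone spectra, the Gaussian design assumption gives the correct overfitting regime at every ridge. That regime is determined by how quickly $\delta+w_K(j)^2$ decreases at indices $j$ comparable to $n$.

## A Estimates for Small Singular Values

In Appendices A and B functions may be complex valued. Constants $c,C>0$ may depend on $d$ and on parameters that have been fixed.

In this appendix the domain is either $\mathbb S^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform measure $\mu$. On the torus, $\mathcal P_L$ is spanned by the $e^{i\xi\cdot x}$ with $\xi\in\mathbb Z^d$ of Euclidean length at most $L$. In both cases:

- $m_L=\dim\mathcal P_L\sim cL^d$ and $\mathcal P_L\mathcal P_j\subset\mathcal P_{L+j}$;
- every $p\in\mathcal P_L$ satisfies $\|p\|_\infty\le\sqrt{m_L}\|p\|_2$ and is $L\|p\|_\infty$-Lipschitz;
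- for $x\ne y$, some $p\in\mathcal P_1$ has $p(x)=1$, $p(y)=0$ and $\|p\|_\infty\le C/|x-y|$.

Define the evaluation map $S_Lp=m_L^{-1/2}(p(x_i))_{i\le n}$. In an orthonormal basis its rows have unit length. Let $\beta_L(t)$ be the number of its $\min(n,m_L)$ singular values that are less than $e^{-t}$. Changing one point changes $\beta_L(t)$ by at most one.

Suppose a matrix has $k$ rows of length at most one and at least $k$ columns. If $\beta$ of its singular values are less than $e^{-t}$, with $t\ge1$, then the product $D$ of all $k$ satisfies
$$D\le e^{-t\beta/2}. \tag{A.1}$$
Indeed, their squares sum to at most $k$, so the other $k-\beta$ have product at most $(k/(k-\beta))^{(k-\beta)/2}\le e^{\beta/2}$.

**Lemma A.1.** For $L\ge1$ and $0\ne p\in\mathcal P_L$, we have $\int(|p|/\|p\|_\infty)^{-1/(4L)}d\mu\le C$.

*Proof.* In one variable, $|p(x)|$ is a constant times a product of at most $2L$ factors $|e^{ix}-z|$. Each factor satisfies
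$$1\ge\frac{|e^{ix}-z|}{1+|z|}\ge\Big|\sin\frac{x-\arg z}2\Big|.$$
Hölder's inequality and the integrability of $|\sin|^{-1/2}$ give the claim.

On $\mathbb T^d$, integrate one variable at a time, replacing it by the corresponding coordinate of a maximum point of $|p|$. This uses only that the degree in each variable is at most $L$. The sphere reduces to this case through spherical coordinates, whose Jacobian is bounded. ∎

**Lemma A.2.** For $L,t\ge1$ and $u>0$, we have $\mathbb P(\beta_L(t)\ge u)\le C^{n}e^{-tu/(8L)}$.

*Proof.* By deleting rows we may assume $n\le m_L$. The product $D$ of the singular values is the product of the distances of each row from the span of the previous rows.

Given $x_1,\dots,x_{i-1}$, choose $p\in\mathcal P_L$ vanishing at these points with $\|p\|_2=1$. The $i$-th distance is at least $|p(x_i)|/\sqrt{m_L}$. Since $m_L^{1/L}$ is bounded, Lemma A.1 gives $\mathbb ED^{-1/(4L)}\le C^n$. Now apply (A.1) and Markov's inequality. ∎

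**Lemma A.3.** Take $k\le m_j$ points whose evaluation map in degree $j$ has at most $u$ singular values below $e^{-t}$, where $t\ge0$ and $u$ is an integer. For every $x$ there is $q\in\mathcal P_j$ with $q(x)=1$ and $\|q\|_\infty\le2k^2e^t$ that vanishes at all but at most $u+1$ of the points.

*Proof.* Restricted to the hyperplane $\{p:p(x)=0\}$, the map has at least $h=k-u-1$ singular values that are at least $e^{-t}$. If $h\le0$, take $q=1$.

Otherwise let $U$ be the $k\times h$ matrix of the corresponding left singular vectors. As in [9], choose a set $I$ of $h$ rows maximizing $|\det U_I|$. By Cramer's rule the entries of $UU_I^{-1}$ are bounded by one, so $\|U_I^{-1}\|\le k$.

The rows $I$ of the restricted map therefore have least singular value at least $e^{-t}/k$. Hence some $p$ has $p(x)=0$, $p=1$ on $I$, and $\|p\|_\infty\le k^{3/2}e^t$. Take $q=1-p$. ∎

Put $s_*(\rho)=\infty$ for $\rho<1$, and $s_*(\rho)=d$ for $\rho>1$.

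**Proposition A.4.** Let $d\ge2$, $L\to\infty$ and $m_L/n\to\rho\in(0,\infty)\setminus\{1\}$. Suppose that
$$\mathbb E\beta_{L'}(\sqrt L)=o(L^{d-1/4})\qquad\text{whenever }L'\sim L. \tag{A.2}$$
Fix $\varepsilon>0$ and $0<s<s_*(\rho)$. For large $L$ and all $t\ge\varepsilon L$,
$$\mathbb P(\beta_L(t)\ge1)\le e^{-st}.$$

*Proof.* Put $u=\lceil L^{d-1/4}\rceil$ and $t'=t/\log^2L$. The estimates below are uniform in $t\ge\varepsilon L$.

**Step 1: few singular values are small.** For $L'\sim L$ we claim that
$$\mathbb P(\beta_{L'}(t')>u)\le\exp(-tL^{1/8}). \tag{A.3}$$
Since $t'\ge\sqrt L$, (A.2) and the bounded differences inequality [16] bound this probability by $\exp(-cu^2/n)\le\exp(-cL^{3/2})$. This suffices for $t\le L^{4/3}$.

For larger $t$, use Lemma A.2. Its exponent $t'u/(8L')$ has order $tL^{d-5/4}/\log^2L$, which dominates both $n$ and $tL^{1/8}$.

**Step 2: the case $\rho<1$.** Let $j$ be minimal with $m_j>u$, so that $j=O(L^{1-1/(4d)})$. Put $L'=L+j$. Then $m_{L'}\le n$ for large $L$. Assume $\beta_{L'}(t')\le u$.

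Take $p\in\mathcal P_L$ with $\|p\|_\infty=1$. By analyticity, $p\mathcal P_j$ has dimension $m_j>u$. So it contains some $pq$, with $\|q\|_\infty=1$, orthogonal to the right singular vectors counted by $\beta_{L'}(t')$. Thus
$$\|S_Lp\|\ge\|S_{L'}(pq)\|\ge e^{-t'}\|pq\|_2.$$
We have $|p|\ge1/2$ on a ball of radius $1/(2L)$. Lemma A.1 gives $\mu(|q|<y)\le Cy^{1/(4j)}$, so $|q|\ge L^{-Cj}$ on half of that ball. Hence $\|pq\|_2\ge L^{-C'j}=e^{-o(t)}$.

It follows that $\|S_Lp\|\ge e^{-t}\ge e^{-t}\|p\|_2$, so $\beta_L(t)=0$. Now (A.3) finishes this case.

**Step 3: the case $\rho>1$.** Put $L'=L-\lceil L^{1-1/(8d)}\rceil$. Then $m_{L'}\ge n$ for large $L$. Let $j(k)=O(k^{1/d})$ be the least degree with $m_{j(k)}\ge k$.

Consider a subsample of size $k$, where $\sqrt L\le k\le u+1$. Call it *bad* if its evaluation map in degree $j(k)$ has at least $k/4$ singular values below $e^{-t'}$. By Lemma A.2, a bad subsample exists with probability at most
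$$\sum_k(Cn)^k\exp\Big(-\frac{t'k}{32j(k)}\Big)\le\exp(-tL^{1/8}).$$
Here we used $t'/j(k)\ge cL^{1/(4d)}/\log^2L$, which dominates $\log n$, and $k/j(k)\ge cL^{1/4}$.

Assume that no subsample is bad and that $\beta_{L'}(t')\le u$. Fix $i$. We multiply together the following factors, each equal to $1$ at $x_i$.

1. Lemma A.3 in degree $L'$ gives a factor vanishing at all but $u+1$ sample points.
2. While $k\ge\sqrt L$ points other than $x_i$ remain, Lemma A.3 in degree $j(k)$ gives a factor that leaves at most $k/4+1\le k/2$ of them.
3. Each of the fewer than $\sqrt L$ points still left is removed by a factor of degree one.

The second stage has $O(\log L)$ factors, of total degree $O(u^{1/d})$. So the product $\ell_i$ belongs to $\mathcal P_L$ and satisfies $\ell_i(x_l)=\mathbf 1_{i=l}$. Moreover,
$$\|\ell_i\|_\infty\le(2n^2e^{t'})^{C\log L}(CL)^{\sqrt L}H_i=e^{o(t)}H_i,\qquad H_i=\prod_{l\ne i}\max\Big(1,\frac1{L|x_i-x_l|}\Big).$$
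Choose $s<s'<d$. Given $x_i$, the factors of $H_i$ are independent, so $\mathbb EH_i^{s'}\le(1+CL^{-d})^n\le C$.

The $\ell_i$ define a right inverse of $S_L$ of norm at most $\sqrt{nm_L}\max_i\|\ell_i\|_\infty$. Therefore
$$\mathbb P(\beta_L(t)\ge1)\le2e^{-tL^{1/8}}+Cne^{-s't+o(t)}\le e^{-st}.\qquad∎$$

**Lemma A.5.** Condition (A.2) holds on the torus.

*Proof.* Take a square submatrix of $S_{L'}$ of size $k=\min(n,m_{L'})$, in the basis of characters. It has at least $\beta_{L'}(t)$ singular values below $e^{-t}$.

Its determinant is $m_{L'}^{-k/2}\Delta$, where $\Delta$ is a nonzero Laurent polynomial with integer coefficients, evaluated at independent uniform points of the unit circle. Jensen's formula, applied to one variable at a time, gives the classical Mahler measure bound $\mathbb E\log|\Delta|\ge0$.

By (A.1), $\mathbb E\beta_{L'}(t)\le k\log(m_{L'})/t$. At $t=\sqrt L$ this is $O(L^{d-1/2}\log L)$. ∎

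## B Proof of Theorem 6.1

Work on $\mathbb S^d$, along a sequence with $m_N/n\to\rho\in(0,\infty)\setminus\{1\}$. We show that for every $0<s<s_*(\rho)$ and large $N$,
$$\mathbb E\beta_N(t)\le Cne^{-st}\qquad(t\ge0). \tag{B.1}$$
We first treat $t_0\le t\le c_0N$, with $t_0$ large and $c_0$ small.

### Local coordinates and cutoffs

Fix $s<s'<s_*(\rho)$ and a small $\eta>0$ depending on $\rho$. Put
$$R=1000t/\eta,\qquad\nu=\lfloor10t\rfloor,\qquad Q=[-R/2,R/2]^d,\qquad\omega(x,y)=(1+N|x-y|)^{-d-1}.$$
Let $\gamma=\lim n/(N^d|\mathbb S^d|)$. Recall that $m_N\sim(2\pi)^{-d}|\mathbb S^d||\mathbb B^d|N^d$, where $\mathbb B^d$ is the unit ball. Consequently the $R$-periodic trigonometric polynomials with frequencies of length at most $a$ have dimension
$$(1+o(1))\,\rho\gamma a^dR^d\qquad(R\to\infty). \tag{B.2}$$

With $J=\lceil\eta N/\nu\rceil$, define
$$g(v)=\Big(\frac{\sin(\eta|v|/2\nu)}{\eta|v|/2\nu}\Big)^{2\nu},\qquad g_x(y)=\Big(\frac{\sin(J|x-y|/2)}{J\sin(|x-y|/2)}\Big)^{2\nu}.$$
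The function $g$ on $\mathbb R^d$ has Fourier support in the ball of radius $\eta$. The function $g_x$ is a spherical polynomial of degree at most $\eta N$. Both equal one at their center.

Write $r=|v|$ or $r=N|x-y|$, respectively. Both functions are bounded by $\min\{1,(R/30r)^{2\nu}\}$. For large $t_0$, both are therefore at most
$$e^{-\nu}(1+r)^{-2d-2}\qquad\text{when }r\ge R/2. \tag{B.3}$$

We also need the standard maximal inequality
$$\|p^*\|_2\le C\|p\|_2\quad(p\in\mathcal P_N),\qquad p^*(x)=\sup_y|p(y)|\,\omega(x,y). \tag{B.4}$$
To verify it, let $h_y$ be defined like $g_y$, with $J=N$ and $\nu=d+1$. The polynomial $ph_y$ has degree $O(N)$, so $|p(y)|^2\le CN^d\int|p(z)|^2\omega(y,z)^2d\mu(z)$. Now use $\omega(x,y)\omega(y,z)\le\omega(x,z)$ and integrate in $x$.

### Case $\rho<1$

Around $x$, use the coordinates $v\mapsto\exp_x(v/N)$. For small $c_0$ and large $N$, the sample has intensity at least $(1-2\eta)\gamma$ on $Q$. By thinning and Chernoff's inequality, it contains $n'=\lfloor(1-3\eta)\gamma R^d\rfloor$ independent uniform points of $Q$, except with probability $e^{-cR^d}$.

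Call $x$ *good* if every $R$-periodic trigonometric polynomial $P$ with frequencies of length at most $1+\eta$ satisfies
$$\|P\|_\infty\le\sqrt{n'}\,e^t\max_{v_i\in Q}|P(v_i)|,$$
where the $v_i$ are the coordinates of the sample points. By (B.2), the ratio of the dimension to $n'$ tends to a limit below one if $\eta$ is small. The degree on the torus is proportional to $t$. So Proposition A.4 and Lemma A.5 show that the set $\mathcal B$ of points that are not good has $\mathbb E\mu(\mathcal B)\le2e^{-s't}$.

Let $p\in\mathcal P_N$. The coordinates of $\exp_x(v/N)$ are $\cos(|v|/N)$ and $v_j\sin(|v|/N)/|v|$. By the Paley–Wiener theorem they have Fourier support in the ball of radius $1/N$. Hence
$$F(v)=g(v)\,p(\exp_x(v/N))$$
is integrable and has Fourier support in the ball of radius $1+\eta$. Its periodization $P(v)=\sum_{\xi\in\mathbb Z^d}F(v+R\xi)$ is a trigonometric polynomial of the above kind. By (B.3), $|P-F|\le Ce^{-\nu}p^*(x)$ on $Q$.

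Since $F(0)=p(x)$, every good $x$ satisfies
$$|p(x)|^2\le Cn'e^{2t}\sum_{|x_i-x|\le\sqrt dR/N}|p(x_i)|^2+Cn'e^{2t-2\nu}p^*(x)^2.$$
Integrate and use (B.4). For large $t_0$,
$$\int_{\mathcal B^c}|p|^2d\mu\le Ct^{2d}e^{2t}\|S_Np\|^2+\tfrac14\|p\|_2^2.$$
The quadratic form $\int_{\mathcal B}|p|^2d\mu$ on $\mathcal P_N$ has trace $m_N\mu(\mathcal B)$. It is thus at most $\frac14\|p\|_2^2$ on a subspace of codimension at most $4m_N\mu(\mathcal B)$. By the min–max principle,
$$\mathbb E\beta_N(t+C\log t)\le Cne^{-s't}. \tag{B.5}$$

### Case $\rho>1$

Fix $i$ and condition on $x_i$. Let $v(y)$ be $N$ times the orthogonal projection of $y$ onto the tangent space at $x_i$. The *patch* consists of the $y$ in the hemisphere around $x_i$ with $v(y)\in Q$.

In these coordinates, the other sample points in the patch have intensity at most $(1+2\eta)\gamma$. Put $n'=\lceil(1+3\eta)\gamma R^d\rceil$. Except with probability $e^{-cR^d}$, those points can be coupled to lie among $n'-1$ independent uniform points of $Q$. Adding the origin and applying a uniform translation modulo $R$ gives $n'$ independent uniform points of the torus.

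Apply Proposition A.4 and Lemma A.5, with frequencies of length at most $1-2\eta$. By (B.2), the limiting aspect ratio exceeds one if $\eta$ is small. With probability at least $1-2e^{-s't}$ we obtain a trigonometric polynomial $P$ such that:

- $P(0)=1$;
- $P(v(x_l))=0$ at the other sample points of the patch;
- the coefficients of $P$ have absolute sum at most $e^t$.

Each exponential in $P(v(y))$ has the form $e^{iz\langle e,y\rangle}$, with $e$ a unit vector and $0\le z\le(1-2\eta)N$. On the Bernstein ellipse with parameter $e^a$, the function $w\mapsto e^{izw}$ is bounded by $e^{z\sinh a}$. For small fixed $a$, truncating its Chebyshev series at degree $(1-\eta)N$ thus leaves an error of at most $e^{-cN}$ on $[-1,1]$.

So $P(v(y))$ is uniformly within $e^{t-cN}$ of a spherical polynomial of degree at most $(1-\eta)N$. Multiply that polynomial by $g_{x_i}$ to obtain $\ell_i\in\mathcal P_N$. Outside the patch we have $N|y-x_i|\ge R/2$, so (B.3) applies there. For small $c_0$ we get
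$$|\ell_i(x_l)-\mathbf 1_{i=l}|\le e^{-t}\omega(x_i,x_l),\qquad|\ell_i(y)|\le Ct^{d+1}e^t\omega(x_i,y). \tag{B.6}$$

Let $I$ be the set of $i$ for which such an $\ell_i$ exists and $\sum_l\omega(x_i,x_l)\le t^2$. Given $x_i$, this sum has independent terms in $[0,1]$ and bounded mean, so it exceeds $t^2$ with probability at most $Ce^{-t^2}$. Thus $\mathbb E(n-|I|)\le Cne^{-s't}$.

By (B.6) and Schur's test, the matrix $(\ell_i(x_l))_{i,l\in I}$ is within $t^2e^{-t}\le1/2$ of the identity in operator norm. Also $\int\omega(x,z)\omega(z,y)d\mu(z)\le CN^{-d}\omega(x,y)$. A second use of Schur's test gives
$$\Big\|\sum_{i\in I}a_i\ell_i\Big\|_2^2\le Ct^{2d+4}e^{2t}m_N^{-1}\sum_{i\in I}|a_i|^2.$$
Hence the rows $I$ of $S_N$ have least singular value at least $t^{-C}e^{-t}$. Interlacing gives (B.5) in this case too.

### Completion of the proof

Since $s'>s$, (B.5) proves (B.1) for $t\le c_0N$, bounded $t$ being trivial. The same argument applies to any degrees $N'\sim N$. Taking $t=\sqrt N$ verifies (A.2) *on the sphere*. Proposition A.4 now gives (B.1) for $t\ge c_0N$ as well.

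Choose $2q<s<s_*(\rho)$ and integrate (B.1) against $e^{2qt}dt$. The singular values of $S_N$ then satisfy $\mathbb E\sum_j\sigma_j^{-2q}\le Cn$. By a subsequence argument, the theorem follows when $m_N/n$ ranges over a compact subset of $(0,\infty)\setminus\{1\}$.

For small $m_N/n$, interlacing shows that $\operatorname{tr}G_N^{-q}$ increases with $N$, so we may enlarge $N$.

For $m_N/n>4$, combine $h=\lfloor m_N/2n\rfloor$ independent samples of size $n$, so that $m_N/(hn)\in[2,4]$. By convexity, replacing the resulting matrix by its $h$ diagonal blocks does not increase the trace of its $(-q)$-th power. Thus $h\,\mathbb E\operatorname{tr}\Gamma_N^{-q}\le Chn$. ∎

## C Proofs of Theorem 4.1 and Proposition 4.4

Dividing $K$ and $\delta$ by $\kappa$ changes neither $V$ nor $\mathcal E_0$, so we assume $\kappa=1$. Put
$$r=\delta/n\le1,\qquad\chi=\frac1n\sum_i\mathcal L_i^2=1-\frac1{\mathcal E_0},\qquad T(j)=\delta+\sum_{i>j}\lambda_i.$$
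Equation (2.3) gives
$$\frac1{\mathcal E_0}=r+\frac1n\sum_i\mathcal L_i(1-\mathcal L_i). \tag{C.1}$$
Together with $\lambda_i=(1+\lambda_i)\mathcal L_i$ and the Cauchy–Schwarz inequality, it also gives
$$n-\min\{j,\sqrt{jn\chi}\}\le T(j)\le\big(1+\sup_{i>j}\lambda_i\big)n. \tag{C.2}$$

Let $\Psi=n^{-1/2}(\phi_j(x_i))_{i,j}$ and $\Lambda=\operatorname{diag}(\lambda_j)$, and put
$$A=\Psi\Lambda\Psi^\top+rI,\qquad W=\Lambda\Psi^\top A^{-1}.$$
Then $V=\frac1n\|W\|_{\rm HS}^2$.

Given $\eta\in(0,1/4]$ and large $n$, choose degrees $N_\pm$ whose dimensions $m_\pm$ satisfy
$$1-\eta\le m_-/n\le1-\eta/2,\qquad1+\eta/2\le m_+/n\le1+\eta.$$

**Lemma C.1.** (i) If $\mathcal E_0\le M$ and $\eta=1/(4M)$, then $b_k\le4MB$ for $k>N_-$. Moreover, $T(m_-)\le(1+4MB)n$ and $T(m_+)\ge\eta n$.

(ii) If $\mathcal E_0\to\infty$ and $\eta$ is fixed, then $\min_{k\le N_-}b_k\to\infty$ and $T(m_+)=o(n)$.

*Proof.* (i) We have $\chi\le1-4\eta$. If the bound on $b_k$ failed, (2.1) would give $\mathcal L_i\ge1-\eta$ for all $i\le m_-$. Then $\chi\ge(1-\eta)^3$, a contradiction. The other two claims follow from (C.2).

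(ii) By (C.1), $\delta=o(n)$ and $\sum_i\mathcal L_i(1-\mathcal L_i)=o(n)$. Suppose the minimum were bounded along a subsequence. By (2.1) the $\lambda_i$ with $i>m_-$ would be bounded, so their learnabilities would sum to $o(n)$. This gives $n\le m_-+o(n)$, which is false.

Next suppose $\sup_{i>m_+}\lambda_i$ were bounded below along a subsequence. Then so would be all $\lambda_i$ with $i\le m_+$, whence $\sum_{i\le m_+}(1-\mathcal L_i)=o(n)$. This gives $n\ge m_+-o(n)$, which is also false. So the supremum tends to zero. The identity $\lambda_i=(1+\lambda_i)^2\mathcal L_i(1-\mathcal L_i)$ now yields $T(m_+)=o(n)$. ∎

### Proof of part (a)

Let $\bar\Lambda=\min(\Lambda,1)$, $\Sigma_a=\operatorname{tr}\bar\Lambda^a$, $\bar A=\Psi\bar\Lambda\Psi^\top+rI$ and $H=\Psi\bar\Lambda^2\Psi^\top$. For $0<\theta<1$ put $D_\theta=\Psi\Lambda\mathbf 1_{\Lambda\le\theta}\Psi^\top+rI$. Since $\bar A\preceq A$,
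$$\operatorname{tr}(\Psi\bar\Lambda W)=\int_0^1\big(n-\operatorname{tr}A^{-1}D_\theta\big)d\theta\ge\int_0^1\big(n-\operatorname{tr}\bar A^{-1}D_\theta\big)d\theta=\operatorname{tr}\bar A^{-1}H.$$
Rotation-invariant kernels have constant diagonal, so $\operatorname{tr}H=\Sigma_2$ and
$$\mathbb E\operatorname{tr}\bar AH=r\Sigma_2+\frac{\Sigma_1\Sigma_2}n+\frac{n-1}n\Sigma_3\le3\Sigma_2.$$
Here $r+\Sigma_1/n\le2$ because $\min(\lambda_i,1)\le2\mathcal L_i$. The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}\bar A^{-1}H\ge\Sigma_2/3$.

On the other hand, $\operatorname{tr}(\Psi\bar\Lambda W)\le\sqrt{\Sigma_2\,nV}$. Hence $\mathbb EV\ge\Sigma_2/(9n)\ge\chi/9$. ∎

### Proof of part (b)

By (C.1), $\mathcal E_0\le M$ also holds under the hypothesis for $d=2$. Take $\eta=1/(4M)$. For a random matrix write $\|X\|_{(p)}=(\frac1n\mathbb E\operatorname{tr}|X|^p)^{1/p}$. These norms satisfy Hölder's inequality. Subscripts $l$ and $h$ denote degrees at most $N_-$ and above $N_-$.

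**Step 1: sampling bounds.** For every finite $p\ge2$ and large $n$,
$$\|\Psi_l^+\|_{(p)}\le C_p,\qquad\|\Psi_h\Lambda_h^{1/2}\|_{(p)}\le C_p, \tag{C.3}$$
where $\Psi_l^+$ is the pseudoinverse. The first bound is Theorem 6.1(a).

For the second, we use the following inequality [24, Lemmas 3.4 and 5.8]. Independent matrices $0\preceq Y_i\preceq I$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_i\mathbb EY_i\Big).$$
Let $Y_i$ be the outer product of the $i$-th row of $\Psi_h\Lambda_h^{1/2}$ with itself, divided by $1+4MB$. By Lemma C.1(i), $Y_i\preceq I$, and $\sum_i\mathbb EY_i$ has norm at most one and trace at most $n$.

Truncate to finitely many columns, and subtract the dimension from both sides of the inequality. This gives $\mathbb E\operatorname{tr}(\exp(\sum_iY_i)-I)\le Cn$. Monotone convergence then yields (C.3).

**Step 2: the inverse kernel matrix.** We claim that
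$$\|A^{-1/2}\|_{(11/4)}\le C. \tag{C.4}$$
For $d=2$ this follows from $r\ge1/M$.

For $d\ge3$, let $\tilde b_k=\min_{j\le k}b_j\ge b_k/B$. Summation by parts gives
$$A\succeq rI+\sum_{k>N_+}a_k\Gamma_k,\qquad a_k=(\tilde b_k-\tilde b_{k+1})\frac{m_k}n\ge0.$$
The total weight satisfies $r+\sum_{k>N_+}a_k\ge T(m_+)/(Bn)\ge\eta/B$. The function $X\mapsto\operatorname{tr}X^{-11/8}$ is decreasing and convex on positive matrices, and $11/8<d/2$. Jensen's inequality and Theorem 6.1(b) prove (C.4).

**Step 3: the estimator.** The matrix $U=\Lambda_h^{1/2}\Psi_h^\top A^{-1/2}$ is a contraction. Since $\Psi W=I-rA^{-1}$,
$$W_h=\Lambda_h^{1/2}UA^{-1/2},\qquad W_l=\Psi_l^+\big(I-rA^{-1}-\Psi_h\Lambda_h^{1/2}UA^{-1/2}\big).$$
Here $\|\Lambda_h\|\le4MB$ and $\|I-rA^{-1}\|\le1$. Hölder's inequality with (C.3) and (C.4) gives $\|W\|_{(5/2)}\le C$.

Let $\theta=\chi^{1/7}\le1$. At most $4n\chi/\theta^2$ rows of $W$ have $\lambda_i>\theta$. By Hölder's inequality on their singular values, they contribute at most $C(\chi/\theta^2)^{1/5}$ to $\mathbb EV$. The other rows contribute at most $\theta\|A^{-1/2}\|_{(2)}^2\le C\theta$. Thus
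$$\mathbb EV\le C\chi^{1/7}\le C(\mathcal E_0-1)^{1/7}.\qquad∎$$

### Proof of part (c)

Fix a small $\eta$. Let $\Psi_+$ and $W_+$ be the parts of degree at most $N_+$. Put
$$Z=\eta(\Psi_+\Psi_+^\top+\eta I)^{-1},\qquad F=\tfrac1n\operatorname{tr}Z.$$
We first bound $F$ below by a leverage argument, as in [20]. Let $\psi_i^\top$ be the rows of $\Psi_+$, and let $G^{(i)}=\sum_{j\ne i}\psi_j\psi_j^\top$. Then
$$Z_{ii}=\frac1{1+\psi_i^\top(G^{(i)}+\eta I)^{-1}\psi_i},\qquad\eta\operatorname{tr}(G^{(i)}+\eta I)^{-1}\le nF+m_+-n+1.$$
Since $\mathbb E\psi_i\psi_i^\top=I/n$, Jensen's inequality gives $\mathbb EF\ge\eta/(\mathbb EF+3\eta)$ for $n\ge1/\eta$. So $\mathbb EF\ge\sqrt\eta-3\eta$. One sample point changes $F$ by at most $2/n$, and hence
$$F\ge\sqrt\eta-3\eta-o_{\mathbb P}(1).$$

Let $P$ be the spectral projection of $A$ onto $[1,\infty)$. We have $A\succeq(\min_{k\le N_-}b_k)\Psi_l\Psi_l^\top$. Lemma C.1(ii) and Theorem 6.1(a) therefore give $\operatorname{rank}(I-P)\le(\eta+o_{\mathbb P}(1))n$.

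Moreover, $\Psi_+W_+=I-DA^{-1}$, where $D\succeq0$ has trace $T(m_+)=o(n)$. Both $Z$ and $A^{-1}P$ are contractions, so
$$\tfrac1n\operatorname{tr}(Z\Psi_+W_+P)\ge F-\eta-o_{\mathbb P}(1).$$
Since $\|Z\Psi_+\|_{\rm HS}^2\le\eta nF$, the left side is at most $\sqrt{\eta FV}$. Consequently
$$V\ge(F-2\eta)/\eta-o_{\mathbb P}(1)\ge\eta^{-1/2}-5-o_{\mathbb P}(1).$$
As $\eta$ can be arbitrarily small, $V\to\infty$ in probability. ∎

### Proof of Proposition 4.4

The risk equals $\epsilon^2\mathbb EV+\mathbb E\|e\|_2^2$, where $e$ is the error with noiseless labels. Identify functions with their coefficient vectors. The standard bounds for KRR are $\|e\|_{\mathcal H_K}\le\|f\|_{\mathcal H_K}$ and $\|\Psi e\|^2\le r\|f\|_{\mathcal H_K}^2$.

Lemma C.1(i) gives $\|e_h\|_2\le C\|f\|_{\mathcal H_K}$. From $e_l=\Psi_l^+(\Psi e-\Psi_he_h)$ we get
$$\|e_l\|_2\le\|\Psi_l^+\|\big(1+\|\Psi_h\Lambda_h^{1/2}\|\big)\|f\|_{\mathcal H_K}.$$
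The bounds (C.3) used only $d\ge2$ and $\mathcal E_0\le M$. Apply them with large $p$, together with $\mathbb E\|X\|^p\le n\|X\|_{(p)}^p$. Undoing the normalization produces the factor $\kappa$. ∎

## D Proofs for Section 5

### Proof of Theorem 5.1

Keep the notation of Appendix C, with $B=1$. The widths are nonincreasing, (2.4) holds, and $m_{k+1}/m_k\to1$. So none of the three conditions changes if $\mathcal R_n(\theta)$ is replaced by $T(\lceil n/\theta\rceil)/T(\lfloor\theta n\rfloor)$. For this ratio we have four implications, valid in every dimension.

1. If $\mathcal E_0$ is bounded, the ratio is bounded below for some $\theta$ near one, by Lemma C.1(i).
2. If $\mathcal E_0\to\infty$, the ratio tends to zero for every $\theta$. Its numerator is $o(n)$ by Lemma C.1(ii), and its denominator is at least $(1-\theta)n$ by (C.2).
3. If $\chi\to0$, the ratio tends to one for every $\theta$. Indeed, $j\mathcal L_j^2\le n\chi$ gives $\lambda_{\lfloor\theta n\rfloor}\to0$, and (C.2) shows that both terms are $(1+o(1))n$.
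4. If $\chi\ge2c>0$, the ratio is bounded away from one for some $\theta$. At least $cn$ learnabilities exceed $c$, because they sum to at most $n$. With $j=\lfloor cn\rfloor$ and $n$ large, (C.2) gives
$$\frac{T(\lfloor j/2\rfloor)-T(j)}{T(j)}\ge\frac{j\lambda_j/2}{(1+\lambda_j)n}\ge\frac{c^2}3.$$

Applied along subsequences, these implications give the three equivalences for $\mathcal E_0-1$. Corollary 4.2 transfers them to $\mathbb EV$. ∎

### Proof of Corollary 5.2

Set $\delta=0$ in Theorem 5.1. The function $w_K$ is nonincreasing, and any fixed dilation of the index is covered by finitely many dilations by any other fixed factor greater than one. This turns (a) and (b) into the stated conditions with factor two. Part (c) is a change of index. ∎

### Proof of Corollary 5.3

By [18], $b_k$ is proportional to the modified Bessel function $I_{k+(d-1)/2}(2/\tau^2)$. The ratio bounds of [1] read
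$$\operatorname{arsinh}\frac{(2k+d-1)\tau^2}4\le\log\frac{b_k}{b_{k+1}}\le\operatorname{arsinh}\frac{(2k+d+1)\tau^2}4. \tag{D.1}$$
In particular the spectrum is monotone.

(a) For fixed $\tau$, (D.1) gives $\log b_k\sim-k\log k$. By (2.4),
$$\log w_K(j)^2\sim-a_d\,j^{1/d}\log j.$$
If $a\ge a_d$, then $\mathcal R_n(\theta)\to0$ for every $\theta$. So $\mathcal E_0\to\infty$, and Theorem 4.1(c) applies.

If $a<a_d$, then $\sum_{i>\theta n}\lambda_i=o(\delta)$ for $\theta$ near one. The lower bound in (C.2), with $\kappa$ restored, gives $n\kappa=O(\delta)$. Theorem 4.1(b) then bounds $\mathbb EV$ above, including for $d=2$. For small $\theta$ we have $\mathcal R_n(\theta)\to0$, so $\liminf\chi>0$ by implication 3. Theorem 4.1(a) bounds $\mathbb EV$ below.

(b) Put $N=n^{1/d}$.

If $N\tau\to0$, then (D.1) gives $b_k\asymp b_0$ for $k\le1/\tau$. So $T(0)/(nb_0)\to\infty$, while $T(0)-T(j)\le jb_0$. Hence $\mathcal R_n(\theta)\to1$ for every $\theta$.

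If $N\tau\asymp1$, then $\log(b_0/b_k)\asymp(k\tau)^2$ for $1\le k\le\tau^{-2}$, and the decay is at least geometric afterwards. So both $T(2n)$ and $T(\lfloor n/2\rfloor)-T(2n)$ have order $nb_0$. By Theorem 5.1, the variance is bounded and no subsequence is benign.

If $N\tau\to\infty$, fix $c>0$ and put $j=\lfloor cN\rfloor$. Uniformly over $k\ge cN$, (D.1) gives
$$\log(b_k/b_{k+j})\ge c'\min(N,N^2\tau^2)\to\infty.$$
The multiplicities of degrees $k$ and $k+j$ are comparable. Summing over $k$, with $c$ small in terms of $\theta$, gives $\mathcal R_n(\theta)\to0$ for every $\theta$. ∎
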